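\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\title{A Short Proof for Black Box Conditional Gradient\\ with Variance Reduction and One Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Veprikov, Bogdanov, Minashkin and Beznosikov showed that the Frank-Wolfe method with the \texttt{JAGUAR} gradient approximation, which uses two function values per iteration, converges up to the oracle bias at the rate $N^{-1}$ on deterministic convex problems and at the rate $N^{-1/3}$ on stochastic ones. We give one short, self-contained proof of both theorems. The deterministic method is the stochastic method with momentum weight $1/d$. The memory and the momentum satisfy an inequality of the same form while the point is held fixed, and the triangle inequality accounts for the motion of the point. The algorithms and step sizes are unchanged, the constants are explicit, and the gradient variance term improves by a factor $\sqrt d$.
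\end{abstract}

\noindent\textbf{\textit{Keywords:}} Frank-Wolfe methods, zero-order oracle, variance reduction, momentum.

\section{Introduction}

The Frank-Wolfe (FW) method \cite{fw,jaggi} minimizes a function over a convex set by solving linear subproblems in place of projections. In black-box problems the gradient that defines the subproblem has to be recovered from noisy function values. Finite differences along all $d$ coordinates do this at the price of $2d$ oracle calls per iteration.

The \texttt{JAGUAR} approximation \cite{jaguar,zoo} stores the latest difference for every coordinate and refreshes one random coordinate at a time. The main result of Veprikov et al.\ \cite{jaguar} is the convergence rate of FW with this approximation. It has a deterministic form \cite[Theorem 2]{jaguar} and a stochastic form \cite[Theorem 6]{jaguar}. The latter allows one point feedback, and its algorithm adds a SEGA correction \cite{sega} and momentum \cite{mhk}. The memory, the correction and the momentum are each analyzed by a separate expansion, and the resulting recursions are solved by a general lemma on sums of powers. This suggests two questions:

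$\bullet$ \textit{Are the deterministic and stochastic rates cases of one statement?}

$\bullet$ \textit{Can one elementary argument control both the memory and the momentum?}

\subsection{Our contributions}

We answer both questions affirmatively.

$\bullet$ With momentum weight $1/d$, the momentum vector equals the memory at every step. Hence one bound (Theorem \ref{thm:main}) gives both results of \cite{jaguar} by substitution (Corollaries \ref{cor:det} and \ref{cor:stoch}).

$\bullet$ We compare the old and the new estimate with the \emph{same} gradient, and only afterwards move the point, using the triangle inequality for the root mean square error. No cross terms arise. One short induction (Lemma \ref{lem:track}) then serves both estimates.

$\bullet$ The argument relies on no outside convergence result. As a by-product, it replaces the term $d\sigma_\nabla D$ in the stochastic rate by $\sqrt d\,\sigma_\nabla D$.

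The separate results of \cite{jaguar} on unconstrained Gradient Descent are not treated here.

\subsection{Related work}

The closest work is \cite{jaguar}, which contains the only earlier proof of the stochastic theorem that we know. Table \ref{tab:compare} compares it with ours. Nazykov et al.\ \cite{zoo} and Nandhan et al.\ \cite{boost} treat \texttt{JAGUAR} for deterministic objectives in a general framework, built on two coupled second-moment recursions and a Lyapunov function with tuned weights. Petrov et al.\ \cite{petrov} analyze a different, coordinatewise momentum for \texttt{JAGUAR} in unconstrained methods.

Our tools have clear precedents. The inequality \eqref{eq:descent} and the exponents of the stochastic schedule are those of Mokhtari et al.\ \cite{mhk}. Cutkosky and Mehta \cite{cm} separate drift from noise by the triangle inequality after unrolling the momentum; see \cite{chayti} for an unrolled analysis in the FW setting. Treating contraction and motion as two stages is familiar from error feedback \cite{ef21}, where the stages are joined by Young's inequality. Comparing a recursion with a power of $k$ goes back at least to Chung \cite{chung}, and links between gradient memory and momentum are discussed for finite sums in \cite{lee}. Our contribution is the reduction of the two theorems to one, and of its two error estimates to Lemma \ref{lem:track}.

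\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Part & Veprikov et al.\ \cite{jaguar} & This paper\\ \hline
Memory & four-term expansion, Young's inequality & Pythagoras at a fixed point\\ \hline
SEGA correction & separate error lemma & variance $\le$ second moment\\ \hline
Momentum & six-term expansion, three tuned weights & convexity at a fixed point\\ \hline
Recursions & general lemma, applied five times & two short inductions\\ \hline
Deterministic case & separate derivation & the case $\eta_k=1/d$\\ \hline
\end{tabular}
\end{table}

\section{Main results}

The problem is
\[
 f^*:=\min_{x\in Q}f(x),\qquad f(x):=\E_{\xi\sim\pi}[f(x,\xi)],
\]
and the oracle returns $f_\delta(x,\xi):=f(x,\xi)+\delta(x,\xi)$. Deterministic problems are those in which nothing depends on $\xi$. We fix a smoothing parameter $\tau>0$, write $e_1,\dots,e_d$ for the standard basis, and use the Euclidean norm.

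\begin{assumption}[Domain and convexity]\label{ass:first}
The set $Q\subset\R^d$ is convex and compact, its diameter is at most $D$, and $f$ is convex on $Q$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
The map $\nabla f(\cdot,\xi)$ is $L(\xi)$-Lipschitz on $Q$ and on each segment $[x-\tau e_i,x+\tau e_i]$ with $x\in Q$, and $L^2:=\E[L(\xi)^2]<\infty$. In particular, $\nabla f=\E[\nabla f(\cdot,\xi)]$ is $L$-Lipschitz on $Q$.
\end{assumption}

\begin{assumption}[Oracle noise]\label{ass:noise}
$\E[\delta(x\pm\tau e_i,\xi)^2]\le\Delta^2$ for all $x\in Q$ and all $i$.
\end{assumption}

\begin{assumption}[Variances]\label{ass:last}
For all $x\in Q$,
\[
 \E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma_\nabla^2,\qquad \E|f(x,\xi)-f(x)|^2\le\sigma_f^2.
\]
\end{assumption}

These are the hypotheses of \cite{jaguar}. There, Assumptions \ref{ass:smooth} and \ref{ass:noise} are written for $Q$ and applied at the query points $x\pm\tau e_i$ \cite[Lemma 4]{jaguar}. We make this explicit because these points may lie outside $Q$.

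For a random vector $X$ we put $\rms{X}:=(\E\|X\|^2)^{1/2}$. This is a norm, and $\|\E X\|\le\E\|X\|\le\rms{X}$.

\subsection{\texttt{JAGUAR} gradient approximation}

Let $v(x)$ be the random vector with coordinates
\[
 v_i(x):=\frac{f_\delta(x+\tau e_i,\xi^+)-f_\delta(x-\tau e_i,\xi^-)}{2\tau},\qquad \xi^+,\xi^-\sim\pi .
\]
Under one point feedback, $\xi^+$ and $\xi^-$ are independent. Under two point feedback they coincide; the second bound of Assumption \ref{ass:last} is then not required, and we set $\sigma_f:=0$. The bias and the noise of $v$ are measured by
\[
 B:=\sqrt d\,\Big(\frac{L\tau}{2}+\frac{\Delta}{\tau}\Big),\qquad
 S:=\sigma_\nabla+\frac{\sqrt d\,\sigma_f}{\tau}.
\]

\begin{lemma}[Finite differences]\label{lem:oracle}
Under Assumptions \ref{ass:smooth}--\ref{ass:last}, every fixed $x\in Q$ satisfies
\[
 \|\E v(x)-\nabla f(x)\|\le B,\qquad \rms{v(x)-\nabla f(x)}\le B+S.
\]
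The same holds if each coordinate uses its own pair $\xi^\pm$.
\end{lemma}

The proof is in Appendix \ref{app:oracle}. Algorithm \ref{alg} below is \cite[Algorithm 5]{jaguar}. An iteration evaluates only the coordinate $i_k$ of $v^k$, so it makes two oracle calls.

\begin{algorithm}[ht]
\caption{\texttt{FW via JAGUAR} \cite{jaguar}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in Q$, $\tau$, $\gamma_k$, $\eta_k$; $h^0=g^0=v(x^0)$, with a fresh pair $\xi^\pm$ for each coordinate
\For{$k=0,1,2,\dots$}
\State Draw a uniform $i_k\in\{1,\dots,d\}$ and a pair $\xi^\pm$, independently of each other and of the past
\State Write $P_k=e_{i_k}e_{i_k}^{\top}$ and $v^k=v(x^k)$
\State $h^{k+1}=h^k+P_k(v^k-h^k)$ \Comment{memory}
\State $\rho^k=h^k+dP_k(v^k-h^k)$ \Comment{SEGA correction}
\State $g^{k+1}=(1-\eta_k)g^k+\eta_k\rho^k$ \Comment{momentum}
\State $s^k\in\arg\min_{s\in Q}\langle s,g^{k+1}\rangle$
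\State $x^{k+1}=x^k+\gamma_k(s^k-x^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Discussion.} The deterministic method \cite[Algorithm 3]{jaguar} passes $h^{k+1}$ directly to the linear subproblem. It is Algorithm \ref{alg} with $\eta_k\equiv1/d$, because $g^0=h^0$, and $g^k=h^k$ then implies
\begin{equation}\label{eq:same}
 g^{k+1}=h^k+\tfrac1d(\rho^k-h^k)=h^{k+1}.
\end{equation}

\subsection{Frank-Wolfe via \texttt{JAGUAR}}

For real parameters $k_0\ge4d$ and $0\le\alpha\le1$, take
\begin{equation}\label{eq:steps}
 t_k:=k+k_0,\qquad \gamma_k=\frac4{t_k},\qquad \eta_k=\frac1d\Big(\frac{k_0}{t_k}\Big)^{\alpha}.
\end{equation}
Then $\gamma_k\le\eta_k\le\eta_0=1/d$, and in particular all iterates lie in $Q$. Let $F_k:=\E[f(x^k)-f^*]$.

\begin{theorem}[Convergence rate of Algorithm \ref{alg}]\label{thm:main}
Let Assumptions \ref{ass:first}--\ref{ass:last} hold, use the steps \eqref{eq:steps}, and put
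\[
 C_k:=B+\sqrt{d\eta_k}\,S+\frac{LD\gamma_k}{\eta_k}.
\]
Then, for either type of feedback and every $N\ge0$,
\[
 \rms{g^N-\nabla f(x^N)}\le35\,C_N,\qquad F_N\le\frac{k_0F_0}{N+k_0}+48\,DC_N .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}.

\textbf{Discussion.} The three terms of $C_k$ are the bias, the noise left after averaging, and the distance that the gradient can travel in $1/\eta_k$ iterations. The two results of \cite{jaguar} correspond to two choices of $(k_0,\alpha)$.

\subsection{Deterministic case}

Take $k_0=8d$ and $\alpha=0$. Since $S=0$, we have $C_N=B+4dLD/t_N$. By \eqref{eq:same}, Theorem \ref{thm:main} gives the following form of \cite[Theorem 2]{jaguar}.

\begin{corollary}\label{cor:det}
For a deterministic problem under Assumptions \ref{ass:first}--\ref{ass:noise}, the deterministic method with $\gamma_k=4/(k+8d)$ satisfies
\[
 F_N\le\frac{8dF_0+192\,dLD^2}{N+8d}+24\sqrt d\,LD\tau+\frac{48\sqrt d\,\Delta D}{\tau}.
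\]
\end{corollary}

\textbf{Discussion.} Suppose that
\begin{equation}\label{eq:tau}
 \tau=\frac{\varepsilon}{96\sqrt d\,LD},\qquad \Delta\le\frac{L\tau^2}{2}=\Theta\Big(\frac{\varepsilon^2}{dLD^2}\Big).
\end{equation}
Then the last two terms sum to at most $\varepsilon/2$, so $\cO(d\max\{LD^2,F_0\}/\varepsilon)$ iterations give $F_N\le\varepsilon$.

\subsection{Stochastic case}

Take $k_0=8d^{3/2}$ and $\alpha=2/3$. Then $\eta_k=4t_k^{-2/3}$, and
\[
 \frac{\gamma_N}{\eta_N}=\frac1{t_N^{1/3}},\qquad
 \frac{k_0}{t_N}\le\Big(\frac{k_0}{t_N}\Big)^{1/3}=\sqrt{d\eta_N}=\frac{2\sqrt d}{t_N^{1/3}}.
\]
Substituting in Theorem \ref{thm:main} gives the second rate.

\begin{corollary}\label{cor:stoch}
Under Assumptions \ref{ass:first}--\ref{ass:last}, Algorithm \ref{alg} with $\gamma_k=4/(k+8d^{3/2})$ and $\eta_k=4/(k+8d^{3/2})^{2/3}$ satisfies
\[
 F_N\le\frac{48LD^2+96\,d\sigma_fD/\tau+96\sqrt d\,\sigma_\nabla D+2\sqrt d\,F_0}{(N+8d^{3/2})^{1/3}}
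 +24\sqrt d\,LD\tau+\frac{48\sqrt d\,\Delta D}{\tau}.
\]
Under two point feedback the term with $\sigma_f$ is absent.
\end{corollary}

\textbf{Discussion.} This is \cite[Theorem 6]{jaguar}, with $\sqrt d\,\sigma_\nabla$ in place of the larger $d\sigma_\nabla$. Under \eqref{eq:tau}, accuracy $\varepsilon$ is reached after
\[
 \cO\left(\max\left\{\Big[\frac{LD^2+\sqrt d\,\sigma_\nabla D+\sqrt d\,F_0}{\varepsilon}\Big]^3,\ \frac{d^{9/2}\sigma_f^3L^3D^6}{\varepsilon^6}\right\}\right)
\]
iterations.

\section{Conclusion}

The deterministic and stochastic guarantees for \texttt{FW via JAGUAR} are two cases of one bound. At a fixed point, the memory contracts its mean square error at the rate $1/d$ and the momentum at the rate $\eta_k$, up to an additive term. An FW step moves the gradient by at most $LD\gamma_k$. These facts and the usual FW inequality suffice for both rates.

\appendix
\part*{Supplementary Material}

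\section{Auxiliary lemmas}

\subsection{Finite differences}\label{app:oracle}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
By Assumptions \ref{ass:smooth} and \ref{ass:noise}, the value $f_\delta(x\pm\tau e_i,\xi^\pm)$ differs from $f(x,\xi^\pm)\pm\tau\,\partial_if(x,\xi^\pm)$ by at most $L\tau^2/2+\Delta$ in the norm $\rms{\cdot}$. Subtracting and dividing by $2\tau$, we get $v(x)-\nabla f(x)=\zeta+r$, where $\rms{r_i}\le L\tau/2+\Delta/\tau$ for each $i$ and
\[
 \zeta=\Big(\frac{\nabla f(x,\xi^+)+\nabla f(x,\xi^-)}2-\nabla f(x)\Big)
 +\frac{f(x,\xi^+)-f(x,\xi^-)}{2\tau}\sum_{i=1}^de_i .
\]
Thus $\rms r\le B$ and $\E\zeta=0$. By Assumption \ref{ass:last}, the two summands of $\zeta$ have $\rms{\cdot}$-norms at most $\sigma_\nabla$ and $\sqrt d\,\sigma_f/\tau$; the second vanishes under two point feedback. Hence $\rms\zeta\le S$, and both bounds follow. Their left-hand sides depend only on the laws of the individual coordinates $v_i(x)$, which proves the last claim.
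\end{proof}

\subsection{Tracking a moving gradient}

Write $u^k:=\nabla f(x^k)$. Smoothness and the FW update give $\|u^{k+1}-u^k\|\le LD\gamma_k$.

Call a sequence of numbers $R_k\ge0$ \emph{slow} if $t_kR_k$ is nondecreasing. A slow sequence satisfies
\begin{equation}\label{eq:slow}
 R_{k+1}\ge\frac{t_k}{t_k+1}R_k\ge\Big(1-\frac{\gamma_k}4\Big)R_k .
\end{equation}
Every nonnegative combination of powers $t_k^{-\beta}$ with $0\le\beta\le1$ is slow. This includes $C_k$ and the sequences $A_k$ and $M_k$ defined below.

\begin{lemma}[Tracking]\label{lem:track}
Let $R_k$ be slow, and let numbers $p_k\in[\gamma_k,1]$ satisfy $LD\gamma_k\le p_kR_k$. Suppose that random vectors $y^k$ satisfy $\rms{y^0-u^0}\le R_0$ and, for all $k$,
\begin{equation}\label{eq:frozen}
 \rms{y^{k+1}-u^k}^2\le(1-p_k)\rms{y^k-u^k}^2+p_kR_k^2 .
\end{equation}
Then $\rms{y^k-u^k}\le5R_k$ and $\rms{y^{k+1}-u^k}\le5R_k$ for all $k$.
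\end{lemma}

\begin{proof}
Assume $\rms{y^k-u^k}\le5R_k$, which is true for $k=0$. By \eqref{eq:frozen},
\[
 \rms{y^{k+1}-u^k}\le\sqrt{25-24p_k}\,R_k\le\big(5-\tfrac94p_k\big)R_k .
\]
Replacing $u^k$ by $u^{k+1}$ adds at most $LD\gamma_k\le p_kR_k$. Since $p_k\ge\gamma_k$, inequality \eqref{eq:slow} gives
\[
 \rms{y^{k+1}-u^{k+1}}\le5\big(1-\tfrac14p_k\big)R_k\le5R_{k+1}.\qedhere
\]
\end{proof}

\section{Proof of the convergence rate (Theorem \ref{thm:main})}\label{app:main}

Let $\E_k$ denote expectation conditional on all draws made before iteration $k$. These draws determine $x^k$, $h^k$ and $g^k$. Conditionally on them, $P_k$ is independent of $v^k$ and $\E_kP_k=I/d$. Lemma \ref{lem:oracle}, applied conditionally at $x^k$ and to the initialization, gives
\[
 \|\E_kv^k-u^k\|\le B,\qquad \rms{v^k-u^k}\le B+S,\qquad \rms{h^0-u^0}=\rms{g^0-u^0}\le B+S .
\]

\subsection{Result for the memory}

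Put $A_k:=B+S+dLD\gamma_k$. The two summands in
\[
 h^{k+1}-u^k=(I-P_k)(h^k-u^k)+P_k(v^k-u^k)
\]
are orthogonal, so
\[
 \rms{h^{k+1}-u^k}^2=\Big(1-\frac1d\Big)\rms{h^k-u^k}^2+\frac1d\rms{v^k-u^k}^2 .
\]
Lemma \ref{lem:track} with $p_k=1/d$ and $R_k=A_k$ yields $\rms{h^k-u^k}\le5A_k$. Therefore $\rms{v^k-h^k}\le6A_k$. Since $d\eta_k\le1$, we conclude that
\begin{equation}\label{eq:memory}
 \sqrt{d\eta_k}\,\rms{v^k-h^k}\le6\sqrt{d\eta_k}\,A_k\le6C_k .
\end{equation}

\subsection{Result for the momentum}

Since $\E_k\rho^k=\E_kv^k$, the conditional mean of $g^{k+1}-u^k$ is
\[
 (1-\eta_k)(g^k-u^k)+\eta_k(\E_kv^k-u^k).
\]
By convexity, its squared norm is at most $(1-\eta_k)\|g^k-u^k\|^2+\eta_kB^2$.

The only summand of $g^{k+1}$ that the past does not determine is $d\eta_kP_k(v^k-h^k)$. The conditional variance of $g^{k+1}$ is thus at most the conditional second moment of this summand, which is $d\eta_k^2\,\E_k\|v^k-h^k\|^2$. Adding the squared mean and the variance, taking expectations and using \eqref{eq:memory}, we obtain
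\[
 \rms{g^{k+1}-u^k}^2\le(1-\eta_k)\rms{g^k-u^k}^2+\eta_k\big(B^2+36C_k^2\big).
\]
As $B\le C_k$, this gives \eqref{eq:frozen} with $p_k=\eta_k$ and $R_k=7C_k$. Also $LD\gamma_k\le\eta_kC_k$ by the definition of $C_k$, and $B+S\le C_0$ because $d\eta_0=1$. Lemma \ref{lem:track} now yields
\begin{equation}\label{eq:momentum}
 \rms{g^k-u^k}\le35C_k,\qquad \rms{g^{k+1}-u^k}\le35C_k .
\end{equation}
The first of these is the first claim of the theorem.

\subsection{Result for the objective}

Let $x^*$ minimize $f$ on $Q$. The choice of $s^k$ gives $\langle g^{k+1},s^k-x^*\rangle\le0$. Hence, by convexity,
\[
 \langle u^k,s^k-x^k\rangle\le\langle u^k,x^*-x^k\rangle+\langle u^k-g^{k+1},s^k-x^*\rangle
 \le f^*-f(x^k)+D\|g^{k+1}-u^k\|.
\]
Insert this in the smoothness bound $f(x^{k+1})\le f(x^k)+\gamma_k\langle u^k,s^k-x^k\rangle+LD^2\gamma_k^2/2$ and take expectations:
\begin{equation}\label{eq:descent}
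 F_{k+1}\le(1-\gamma_k)F_k+\gamma_kD\,\rms{g^{k+1}-u^k}+\tfrac12LD^2\gamma_k^2 .
\end{equation}
Put $M_k:=k_0F_0/t_k+48DC_k$, so that $F_0\le M_0$. By \eqref{eq:momentum} and $LD\gamma_k\le C_k$, the last two terms of \eqref{eq:descent} sum to at most $36\gamma_kDC_k\le\frac34\gamma_kM_k$. If $F_k\le M_k$, then \eqref{eq:descent} and \eqref{eq:slow} give
\[
 F_{k+1}\le\Big(1-\frac{\gamma_k}4\Big)M_k\le M_{k+1}.
\]
Thus $F_N\le M_N$ for every $N$, which is the second claim. \qed

\end{document}
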